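\documentclass[oneside,english,final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\cvx}{cvx}

\begin{document}

\begin{frontmatter}
\title{A direct proof of Singer's theorem for the spectral norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Faber, Liesen and Tich\'y that characterizes best approximations of a real or complex matrix from a $k$-dimensional subspace in the spectral norm. The proof consists of differentiating one quadratic polynomial and counting dimensions. It uses no Hahn--Banach or separation theorem, no dual norm, no extremal functionals, and no Carath\'eodory theorem. It also lowers the number $\ell$ of singular vector pairs in the characterization from $\ell\leq k+1$ to $\ell(\ell+1)/2\leq k+1$ in the real case, and from $\ell\leq 2k+1$ to $\ell^2\leq 2k+1$ in the complex case. These bounds are sharp. The geometric characterizations of the same authors, and their criterion for equality of the max-min and min-max values, follow in a few lines. Their further assertion that doubling the problem always gives equality is false, and we determine how many copies are needed.
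\end{abstract}

\begin{keyword}
best approximation \sep spectral norm \sep Birkhoff--James orthogonality \sep joint numerical range \sep ideal GMRES
\MSC[2020] 41A50\sep 15A60\sep 49K35
\end{keyword}
\end{frontmatter}

\section{Introduction}

A basic question about any best approximation problem is how to recognize a solution. We study this question for matrices. Let $\F\in\{\R,\C\}$, let $\X=\mathrm{span}\{X_1,\dots,X_k\}\subset\F^{n\times n}$ have dimension $k$, and let $Y\in\F^{n\times n}\setminus\X$. A matrix $X_*\in\X$ is a \emph{spectral approximation} of $Y$ from $\X$ if
\begin{equation}\label{eqn:prob}
\|Y-X_*\|_2=\min_{X\in\X}\|Y-X\|_2,
\end{equation}
where $\|\cdot\|_2$ stands for the Euclidean norm and for the matrix norm it induces. The ideal GMRES and ideal Arnoldi problems of Greenbaum and Trefethen~\cite{GrTr} are of this form.

The main theorem of Faber, Liesen and Tich\'y~\cite[Theorem~6]{FLT}, on which the rest of their paper is built, says that $X_*$ solves \eqref{eqn:prob} exactly when a convex combination of $\ell$ functionals $X\mapsto u_j^HXv_j$ vanishes on $\X$. Here $u_j,v_j$ are singular vector pairs for the largest singular value of $Y-X_*$, and $\ell\leq k+1$ if $\F=\R$, while $\ell\leq 2k+1$ if $\F=\C$. The real case goes back to Lau and Riha~\cite{LaRi}. Both papers compute the dual of the spectral norm, determine the extremal points of the dual unit ball, and then apply a general theorem of Singer~\cite[pp.~170--171]{Sin}.

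Other proofs are known, mostly for versions without the bound in terms of~$k$. The shortest one we know takes a norming functional from the Hahn--Banach theorem, and decomposes it using the duality of the spectral and trace norms and a singular value decomposition; cf.\ Zi\c{e}tak~\cite{Zi}, and see Grover and Singla~\cite{GrSi} and Mal and Paul~\cite{MaPa} for Hahn--Banach arguments in more general settings. Grover~\cite{Gro} uses subdifferential calculus together with Watson's formula~\cite{Wa} for the subdifferential of the norm. An equivalent convex hull criterion appears in~\cite{FJKM,GrGu}. The classical way to such a criterion, as in Rivlin and Shapiro~\cite{RiSh}, is to separate the origin from the convex hull, and then to show by compactness that a small step in the separating direction reduces the norm. On each of these routes the bound on $\ell$ takes a further step, usually Carath\'eodory's theorem.

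In Section~\ref{sec:singer} we prove the theorem without any of these tools, and with a smaller bound on~$\ell$. Apart from elementary linear algebra, including the diagonalization of Hermitian matrices, we use only that a continuous function on a compact set has a maximum. The later sections contain consequences and are not needed for this proof. In Section~\ref{sec:geometry} we recover the geometric characterizations in~\cite[Corollary~11 and Theorem~12]{FLT}. In Section~\ref{sec:minmax} we recover the criterion in~\cite[Theorem~18]{FLT} for equality of the max-min and min-max values, give a counterexample to the doubling statement~\cite[Theorem~21]{FLT}, and prove a sharp replacement. Statement numbers in~\cite{FLT} refer to the arXiv version of June 2025.

\section{A proof of the matrix form of Singer's theorem}\label{sec:singer}

We first fix the notation. For matrices of equal size let $\langle A,B\rangle\equiv\tr(A^HB)$ and $\|A\|_F\equiv\langle A,A\rangle^{1/2}$, and let $\Pi$ be the orthogonal projection of $\F^{n\times n}$ onto $\X$ in this inner product. If $\F=\R$, then ``Hermitian'' means real symmetric. The dimensions over $\R$ of $\X$ and of the space of Hermitian $\ell\times\ell$ matrices are, respectively,
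$$
d\equiv\begin{cases}k,&\F=\R,\\ 2k,&\F=\C,\end{cases}
\qquad\qquad
h(\ell)\equiv\begin{cases}\ell(\ell+1)/2,&\F=\R,\\ \ell^2,&\F=\C.\end{cases}
$$

\begin{defn}
A \emph{density matrix} is a Hermitian positive semidefinite matrix of trace one. We write $\D$ for the compact convex set of density matrices in $\F^{n\times n}$.
\end{defn}

Every $P\in\D$ can be written as $P=WW^H$, where $W$ has $\mathrm{rank}(P)$ linearly independent columns and $\|W\|_F=1$. Our proof rests on the following inequality, which involves no optimality assumption.

\begin{lem}\label{lem:key}
For every $R\in\F^{n\times n}$ there is a $P\in\D$ such that $Z\equiv\Pi(RP)$ satisfies
\begin{equation}\label{eqn:key}
\|R-Z\|_2^2+\|Z\|_F^2\leq\tr(RPR^H).
\end{equation}
\end{lem}

\begin{proof}
Let $P$ maximize
$$g(P)\equiv\tr(RPR^H)-\|\Pi(RP)\|_F^2$$
on $\D$, and let $v\in\F^n$ be a unit vector. Since $vv^H\in\D$, the quadratic polynomial $t\mapsto g(P+t(vv^H-P))$ has a nonpositive derivative at $t=0$, i.e.,
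$$\|Rv\|_2^2-\tr(RPR^H)-2\re\langle Z,\Pi(Rvv^H)-Z\rangle\leq 0.$$
As $Z\in\X$, we have $\langle Z,\Pi(Rvv^H)\rangle=(Zv)^HRv$, and so
$$\|Rv\|_2^2-2\re\,(Zv)^HRv+2\|Z\|_F^2\leq\tr(RPR^H).$$
Since $\|Z\|_F\geq\|Zv\|_2$, the left hand side is at least $\|(R-Z)v\|_2^2+\|Z\|_F^2$. Maximizing over $v$ gives \eqref{eqn:key}.
\end{proof}

From now on, for a given $X_*\in\X$, we put
$$R\equiv Y-X_*,\qquad \sigma\equiv\|R\|_2>0,\qquad \Sigma\equiv\ker(\sigma^2I-R^HR).$$
The matrix $\sigma^2I-R^HR$ is positive semidefinite, so $\Sigma$ consists of the vectors $v$ with $\|Rv\|_2=\sigma\|v\|_2$. Summing over columns, we see that if $\|W\|_F=1$, then
\begin{equation}\label{eqn:columns}
\|RW\|_F\leq\sigma,\quad\mbox{with equality if and only if}\quad \mathrm{range}(W)\subseteq\Sigma.
\end{equation}
The next result is \cite[Theorem~6]{FLT} with an improved bound on $\ell$.

\begin{thm}\label{thm:main}
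Let $\X\subset\F^{n\times n}$ be a subspace of dimension $k$, let $Y\in\F^{n\times n}\setminus\X$, and let $X_*\in\X$. The following two statements are equivalent:
\begin{itemize}
\item[$(1)$] $X_*$ is a spectral approximation of $Y$ from $\X$.
\item[$(2)$] For some $\ell\geq1$ there are unit vectors $u_1,v_1,\dots,u_\ell,v_\ell\in\F^n$ and positive numbers $\omega_1,\dots,\omega_\ell$ with sum one, such that
\begin{align*}
\sum_{j=1}^\ell\omega_ju_j^HXv_j&=0\quad\mbox{for all $X\in\X$,}\\
u_j^H(Y-X_*)v_j&=\|Y-X_*\|_2\quad\mbox{for $j=1,\dots,\ell$.}
\end{align*}
\end{itemize}
When they hold, $\ell$ can be chosen with $h(\ell)\leq d+1$. In particular, $\ell\leq k+1$ if $\F=\R$, and $\ell\leq 2k+1$ if $\F=\C$.
\end{thm}

\begin{proof}
$(2)\Rightarrow(1)$: For each $X\in\X$ we have $\sigma=\sum_j\omega_ju_j^H(Y-X)v_j\leq\|Y-X\|_2$.

$(1)\Rightarrow(2)$: Take $P=WW^H$ and $Z\in\X$ from Lemma~\ref{lem:key}. By (1), \eqref{eqn:key} and \eqref{eqn:columns},
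$$\sigma^2+\|Z\|_F^2\leq\|R-Z\|_2^2+\|Z\|_F^2\leq\|RW\|_F^2\leq\sigma^2.$$
Hence $Z=0$ and $\|RW\|_F=\sigma$, that is,
\begin{equation}\label{eqn:cert}
\Pi(RP)=0\quad\mbox{and}\quad\mathrm{range}(P)\subseteq\Sigma.
\end{equation}
Among all $P\in\D$ satisfying \eqref{eqn:cert}, choose one of least rank $\ell$. Write $P=WW^H$ with $W=[\sqrt{\omega_1}\,v_1,\dots,\sqrt{\omega_\ell}\,v_\ell]$, where the $v_j\in\Sigma$ are unit vectors and the $\omega_j$ are positive with sum one. The unit vectors $u_j\equiv Rv_j/\sigma$ satisfy $u_j^HRv_j=\sigma$ and
$$\sigma\sum_{j=1}^\ell\omega_ju_j^HXv_j=\langle RW,XW\rangle=\langle RP,X\rangle=0\quad\mbox{for all $X\in\X$,}$$
which is (2).

To bound $\ell$, consider the $\R$-linear map $H\mapsto\Pi(RWHW^H)$ from the Hermitian $\ell\times\ell$ matrices to $\X$. Its kernel contains $I$. If the kernel contained a matrix $H\notin\R I$, with largest eigenvalue $\lambda$, then $W(\lambda I-H)W^H$ would be a nonzero positive semidefinite solution of \eqref{eqn:cert} of rank less than $\ell$. After division by its trace, this contradicts the choice of $P$. Thus the kernel is $\R I$, and $h(\ell)-1\leq d$.
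\end{proof}

We add three remarks on this proof and the origin of its ingredients.

(1) The form \eqref{eqn:cert} of the optimality condition is that of Grover~\cite[Theorem~1]{Gro}. The last paragraph of the proof is the rank reduction argument known from the work of Barvinok~\cite{Ba} and Pataki~\cite{Pa}.

(2) The function $g$ is a weighted sum of function values minus a multiple of the squared norm of the weighted gradient. Functions of this type are used to find descent directions in Pshenichnyi's method for min-max problems; see~\cite{Po}. For $\X=\mathrm{span}\{I\}$, the function $g$ differs only by a factor $1/n$ in its second term from the variance $\tr(RPR^H)-|\tr(RP)|^2$ maximized by Audenaert~\cite{Au}.

(3) A first order condition on a convex set is also the starting point of the usual proof of the separation theorem. The saving comes from applying it to $g$, where it gives both parts of \eqref{eqn:cert} at once. The first term of $g$ yields an inequality for all unit vectors, and not only for those in $\Sigma$. The second term absorbs $\|Zv\|_2^2$, so that the full step from $R$ to $R-Z$ can be taken. Hence no functional has to be decomposed afterwards, no step size has to be chosen, and no perturbation of singular vectors has to be controlled.

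\section{Consequences for the $k$-dimensional field}\label{sec:geometry}

The geometric results of~\cite{FLT} concern the following set.

\begin{defn}
For $B_1,\dots,B_p\in\F^{n\times n}$ and a nonzero subspace $\mathcal S\subseteq\F^n$ let
$$\mathscr F(B_1,\dots,B_p;\mathcal S)\equiv\left\{[v^HB_1v,\dots,v^HB_pv]^T: v\in\mathcal S,\ \|v\|_2=1\right\}.$$
We omit $\mathcal S$ when $\mathcal S=\F^n$.
\end{defn}

Writing the columns of $W$ as $\sqrt{\omega_j}\,v_j$ shows that the convex combinations of $m$ points of this set are precisely the vectors
\begin{equation}\label{eqn:comb}
\big[\tr(W^HB_iW)\big]_{i=1}^p,\quad W\in\F^{n\times m},\quad \|W\|_F=1,\quad \mathrm{range}(W)\subseteq\mathcal S.
\end{equation}
As in~\cite{FLT}, we set $A_Y\equiv R^HY$ and $A_i\equiv R^HX_i$ for $i=1,\dots,k$. The next lemma is the least squares argument in the proof of~\cite[Theorem~18]{FLT}, carried out for $m$ columns instead of one.

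\begin{lem}\label{lem:ls}
Let $X_*\in\X$, and let $W\in\F^{n\times m}$ with $\|W\|_F=1$. The following three statements are equivalent:
\begin{itemize}
\item[$(a)$] $\mathrm{range}(W)\subseteq\Sigma$, and $\tr(W^HA_iW)=0$ for $i=1,\dots,k$.
\item[$(b)$] $\tr(W^HA_YW)=\sigma^2$, and $\tr(W^HA_iW)=0$ for $i=1,\dots,k$.
\item[$(c)$] $\min_{X\in\X}\|(Y-X)W\|_F=\sigma$.
\end{itemize}
\end{lem}

\begin{proof}
The $k$ equations shared by (a) and (b) say that $\langle RW,XW\rangle=0$ for all $X\in\X$.

$(a)\Rightarrow(b)$: Since $Y=R+X_*$, we have $\langle RW,YW\rangle=\|RW\|_F^2=\sigma^2$.

$(b)\Rightarrow(c)$: For each $X\in\X$ we have $\sigma^2=\langle RW,(Y-X)W\rangle\leq\sigma\|(Y-X)W\|_F$, while $\|(Y-X_*)W\|_F\leq\sigma$.

$(c)\Rightarrow(a)$: We have $\sigma\leq\|RW\|_F\leq\sigma$. Hence $\mathrm{range}(W)\subseteq\Sigma$ by \eqref{eqn:columns}, and $X_*$ solves the least squares problem in (c). Its residual $RW$ is therefore orthogonal to $XW$ for all $X\in\X$.
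\end{proof}

With $\cvx$ denoting the convex hull and $e_1\equiv[1,0,\dots,0]^T\in\R^{k+1}$, we obtain \cite[Corollary~11 and Theorem~12]{FLT}.

\begin{cor}\label{cor:geom}
For $X_*\in\X$ the following three statements are equivalent:
\begin{itemize}
\item[$(1)$] $X_*$ is a spectral approximation of $Y$ from $\X$.
\item[$(2)$] $0\in\cvx(\mathscr F(A_1,\dots,A_k;\Sigma))$.
\item[$(3)$] $\sigma^2e_1\in\cvx(\mathscr F(A_Y,A_1,\dots,A_k))$.
\end{itemize}
\end{cor}

\begin{proof}
By \eqref{eqn:comb}, statements (2) and (3) say that some $W$ satisfies (a) and (b) of Lemma~\ref{lem:ls}, respectively, so they are equivalent. If (1) holds, the matrix $W$ in the proof of Theorem~\ref{thm:main} satisfies (a). Conversely, (c) gives $\sigma\leq\|(Y-X)W\|_F\leq\|Y-X\|_2$ for all $X\in\X$.
\end{proof}

\section{Max-min problems with several copies}\label{sec:minmax}

In this section $X_*$ is a spectral approximation, so that $\sigma$ is the min-max value in \eqref{eqn:prob}. Replacing $Y-X$ by the block diagonal matrix $I_m\otimes(Y-X)$ does not change this value. The corresponding max-min value is
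\begin{align*}
\mu_m&\equiv\max_{\substack{w\in\F^{mn}\\ \|w\|_2=1}}\min_{X\in\X}\|(I_m\otimes(Y-X))w\|_2\\
&=\max_{\substack{W\in\F^{n\times m}\\ \|W\|_F=1}}\min_{X\in\X}\|(Y-X)W\|_F\;\leq\;\sigma.
\end{align*}
The maximum is attained, because an infimum of continuous functions of $W$ is upper semicontinuous. Consequently,
\begin{equation}\label{eqn:crit}
\mu_m=\sigma\quad\Longleftrightarrow\quad\mbox{some $W\in\F^{n\times m}$ with $\|W\|_F=1$ satisfies (a)--(c).}
\end{equation}
The case $m=1$ is \cite[Theorem~18]{FLT}.

\begin{cor}
For a spectral approximation $X_*$ the following three statements are equivalent:
\begin{itemize}
\item[$(1)$] $\mu_1=\sigma$.
\item[$(2)$] $0\in\mathscr F(A_1,\dots,A_k;\Sigma)$.
\item[$(3)$] $\sigma^2e_1\in\mathscr F(A_Y,A_1,\dots,A_k)$.
\end{itemize}
\end{cor}

\begin{proof}
Take $m=1$ in \eqref{eqn:comb} and \eqref{eqn:crit}.
\end{proof}

It is asserted in~\cite[Theorem~21]{FLT} that $\mu_2=\sigma$ always holds. The argument there writes a point in the convex hull of $\mathscr F(A_Y,A_1,\dots,A_k)$ as a convex combination of only two points of this set, which is not possible in general. The same step occurs in the proof of~\cite[Theorem~12]{FLT}, whose statement is correct by Corollary~\ref{cor:geom}. The doubling statement, however, fails.

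\begin{example} (cf.\ \cite[Section~4, Remark~4]{Gro})
Let $\F=\R$ and $Y=I_3$, and let $\X$ be the space of symmetric $3\times3$ matrices of trace zero, so that $k=5$. Every $X\in\X$ satisfies $\|I_3-X\|_2\geq\frac13\tr(I_3-X)=1$, and hence $\sigma=1$. Given $W\in\R^{3\times2}$, choose a unit vector $z$ with $z^TW=0$. Then $X\equiv I_3-3zz^T$ lies in $\X$, and $(Y-X)W=3zz^TW=0$. Thus $\mu_2=0<1=\sigma$.
\end{example}

The correct number of copies is supplied by the bound in Theorem~\ref{thm:main}.

\begin{thm}\label{thm:copies}
Let $k,m\geq1$. The equality $\mu_m=\sigma$ holds for all $n$, all $k$-dimensional subspaces $\X\subset\F^{n\times n}$ and all $Y\in\F^{n\times n}\setminus\X$ if and only if $h(m+1)>d+1$, that is,
$$k<\frac{m(m+3)}{2}\quad\mbox{if $\F=\R$,}\qquad\quad k<\frac{m(m+2)}{2}\quad\mbox{if $\F=\C$.}$$
\end{thm}

\begin{proof}
Let $h(m+1)>d+1$. The matrix $W$ in the proof of Theorem~\ref{thm:main} satisfies (a) and has $\ell\leq m$ columns. After appending $m-\ell$ zero columns, \eqref{eqn:crit} gives $\mu_m=\sigma$.

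Now let $h(p)\leq d+1$, where $p\equiv m+1$. Let $H_1,\dots,H_s$ be a basis over $\R$ of the Hermitian $p\times p$ matrices of trace zero, so that $s=h(p)-1\leq d$, and put $H_{s+1}\equiv0$. The space
$$\X_0\equiv\begin{cases}
\mathrm{span}\{H_1,\dots,H_s\},&\F=\R,\\
\mathrm{span}\{H_{2j-1}+\mathrm{i}H_{2j}:1\leq j\leq\lceil s/2\rceil\},&\F=\C,
\end{cases}$$
has dimension $k_0\leq k$. Its elements have trace zero, so, as in the example, $X_*=0$ is a spectral approximation of $Y=I_p$ from $\X_0$, and $R=I_p$.

Suppose that $\mu_m=\sigma$ for this problem. By \eqref{eqn:crit} there is a $W\in\F^{p\times m}$ with $\|W\|_F=1$ and $\tr(W^HXW)=0$ for all $X\in\X_0$. The numbers $\tr(W^HH_jW)$ are real, so all of them vanish. Thus $WW^H$ is orthogonal to every Hermitian matrix of trace zero, which forces $WW^H=I_p/p$. This is impossible, as $W$ has only $p-1$ columns. Hence $\mu_m<\sigma$.

If $k_0<k$, we pass to $Y=I_p\oplus0$ and the $k$-dimensional space of matrices $X\oplus D$, where $X\in\X_0$ and $D$ is diagonal of order $k-k_0$. The choice $D=0$ is optimal in both minimizations, so $\mu_m$ and $\sigma$ are unchanged.
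\end{proof}

We close with three consequences.

(1) Doubling suffices for all problems of dimension $k$ exactly when $k\leq4$ if $\F=\R$, and exactly when $k\leq3$ if $\F=\C$.

(2) For $k=1$ one copy suffices over both fields. This is \cite[Corollary~20(1)]{FLT}, or equivalently the theorem of Bhatia and \v{S}emrl~\cite{BhSe}, obtained here without the convexity of the field of values.

(3) The bound $h(\ell)\leq d+1$ in Theorem~\ref{thm:main} is sharp for every $k$. Indeed, condition (2) of that theorem implies $Rv_j=\sigma u_j$, so that $W=[\sqrt{\omega_1}\,v_1,\dots,\sqrt{\omega_\ell}\,v_\ell]$ satisfies (a) and $\mu_\ell=\sigma$. For each $p\geq2$ with $h(p)\leq d+1$, the problem constructed above therefore requires $\ell\geq p$.

\section{Conclusions}

The characterization of spectral approximations by singular vectors follows from the single inequality \eqref{eqn:key}, which is obtained from the first order condition at the maximum of a quadratic function. A density matrix of least rank then gives the sharp number of singular vector pairs, about $\sqrt{2k}$ over either field. The same number is the least number of copies of the problem that guarantees equality of the max-min and min-max values.

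\end{document}
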